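# Stack Compression for Recursive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A procedure that can return in several ways may need to know something about its callers in order to act well. Recursive Q-learning supplies this knowledge as a real vector of exit values, which its tabular form rounds to a grid. We ask how many different summaries of the call stack an $\varepsilon$-optimal agent needs. For recursive Markov decision processes (RMDPs) with $k$ exits, at most $N$ expected calls, and values bounded by $R$, the worst-case answer for small $\varepsilon$ is $\Theta_k\big((NR/\varepsilon)^{(k-1)/2}\big)$. This is the square root of the grid size that rounding requires. For a fixed proper RMDP with $k\ge2$, the exponent of $1/\varepsilon$ can be arbitrarily close to $(k-1)/2$, but never equals it. We bound this exponent in terms of the growth of the call graph and the decay of deep calls, and show that the bound is attained for every $k\ge3$.

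## 1 Introduction

Reinforcement learning in structured environments relies on reuse: a subtask is solved once, and the solution is invoked wherever the subtask occurs. Hahn et al. [10] brought this idea to recursive Markov decision processes [8], whose components call one another like the procedures of a program. They showed that one strategy per component is optimal in proper RMDPs with a single exit per component.

With several exits, the best behavior depends on what each exit is worth to the pending callers. Their algorithm, Recursive Q-learning, therefore passes a vector of *exit values* to every call. For $k$ exits, this replaces an unbounded stack by $k-1$ real numbers after normalization.

A table can hold only finitely many such vectors. Likewise, a synthesized program can contain only finitely many specialized copies of a procedure. We therefore let the agent pass one of $m$ *labels* to each call, with any meaning it likes, and ask: **how many labels does an $\varepsilon$-optimal agent need?**

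**Example 1 (Effort).** A procedure chooses an effort $a\in[0,1]$, pays $a^2/2$, and succeeds with probability $a$. If success is worth $v\in[0,1]$ to its callers, then the best effort is $v$. An error of $\delta$ in $v$ costs only $\delta^2/2$, so about $\varepsilon^{-1/2}$ labels suffice. If only the efforts $0$ and $1$ are available, the same error can cost nearly $\delta$, but now two well-chosen labels suffice. A grid chosen in advance must be fine everywhere to cope with both situations.

**Policy Caches.** The closest earlier work concerns finite MDPs divided into regions. Hauskrecht et al. [11] compute one local policy for each point of a grid of exit values. For $k$ exits, unit rewards, and discount factor $\lambda$, their guarantee uses on the order of $((1-\lambda)^2\varepsilon)^{-k}$ policies per region. Parr [12] exploits convexity to build caches adaptively and finds far smaller ones in an example, without proving a rate for their size. Wen et al. [14] analyze planning with a given set of exit profiles. Watanabe et al. [13] compose approximate Pareto curves bottom-up in non-recursive models. We know of no earlier matching bounds for the number of cached policies, with or without recursion.

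For one isolated call, a square-root saving follows from the approximation of convex bodies by polytopes, due to Dudley [7] and to Bronshtein and Ivanov [6]. Two issues remain. Under nested calls, each summary must be computed from another imperfect summary. Moreover, a fixed RMDP has only finitely many actions, so it is unclear how hard it can remain as $\varepsilon\to0$.

**Contributions.**

- **Worst case.** We determine the number of labels up to a factor that depends only on $k$. The bound is independent of the number of states, actions, and components.
- **Fixed environments.** Suppose that there are at most about $\beta^n$ stacks of depth $n$, and at most about $\gamma^n$ expected calls to that depth. Then $\varepsilon^{-\alpha-o(1)}$ labels suffice, where
$$\frac1\alpha=\frac{2}{k-1}+\frac{\log(1/\gamma)}{\log\beta}.$$
- **Matching environments.** We construct RMDPs that attain this exponent for every $k\ge3$. A different construction shows that Boolean return values already force exponents arbitrarily close to $1/2$.

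**Overview.** Section 2 defines labeled strategies. Section 3 gives the worst-case bounds, and Section 4 treats fixed RMDPs. Section 5 describes the matching environments. The longer proofs are in the appendices.

## 2 Recursive Markov Decision Processes with Labels

An RMDP $M$ consists of finitely many finite *components*. A component has *nodes*, among them disjoint sets of *entries* and *exits*, and it has *boxes*, each mapped to a component. A box $b$ has a *call port* $(b,e)$ for each entry $e$ of that component and a *return port* $(b,x)$ for each exit $x$.

Nodes and ports are called *vertices*. A vertex is *ordinary* if it is neither an exit nor a call port. At an ordinary vertex the agent picks one of finitely many actions, collects a reward, and moves randomly within the component. Let $r_{\max}>0$ bound the absolute rewards. We call $M$ a *$k$-exit* RMDP if every component has at most $k$ exits. Throughout, $k\ge2$ and $d=k-1$, and exits are numbered from $0$.

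A *state* is a pair $(\kappa,q)$ of a stack of boxes and a vertex, consistent with the mapping of boxes to components. Its *depth* is $|\kappa|$. A call port $(b,e)$ pushes $b$ and leads to $e$. An exit $x$ pops the top box $b$ and leads to $(b,x)$, or ends the run if the stack is empty. These steps carry no reward. An *invocation* is the part of a run from a call to the matching return. The whole run counts as an invocation of depth $0$.

Strategies may use history and randomization. We write $\mathrm{ETotal}_\sigma(s)$ for the expected total reward of $\sigma$ from $s$, and $\mathrm{ETotal}(s)$ for its supremum over $\sigma$. We fix an initial entry $q_0$ and put $s_0=(\emptyset,q_0)$. The *loss* of $\sigma$ is $\mathrm{ETotal}(s_0)-\mathrm{ETotal}_\sigma(s_0)$, and $\sigma$ is *$\varepsilon$-optimal* if its loss is at most $\varepsilon$. As in [10], we assume the following.

**Assumption 1 (Properness).** From every state, every strategy terminates in finite expected time.

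Let $K$ be one plus the supremum of the expected termination time over all strategies and all states of depth $0$. Put $R_0=Kr_{\max}$.

**Lemma 1 (Depth Decay).** The number $K$ is finite, and $|\mathrm{ETotal}_\sigma(s)|\le(n+1)R_0$ whenever $s$ has depth $n$. From $s_0$, every strategy takes at most $K(1-1/K)^n$ expected steps at depth $n$ or more.

**Labeled Strategies.** In an *$m$-label strategy*, each invocation carries a label from $\{1,\dots,m\}$, and the initial label is fixed. An invocation chooses its own actions and the labels of the calls it makes. Each choice is drawn, with fresh randomness, from a distribution that depends only on two things:

- the label of the invocation;
- the vertices, actions, and labels seen since the invocation began, including its entry and everything inside its completed calls.

Local memory and returned information are thus unrestricted. Only the information passed to a call is limited. For $m=1$, this is the notion of a modular strategy [3], with randomization and a view of completed calls added.

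A labeled strategy is *regular* if every choice is a deterministic function of the current label and vertex. It is then given by a finite automaton reading the stack, as in [5]. Equivalently, it is a stackless strategy for a program with $m$ copies of each procedure.

Let $L(M,\varepsilon)$ be the least $m$ for which some $m$-label strategy is $\varepsilon$-optimal. Define $L_{\rm reg}(M,\varepsilon)\ge L(M,\varepsilon)$ in the same way for regular strategies.

**Outcomes.** The *outcome* of a strategy started at an entry $e$ with empty stack is the pair $z=(p,r)$ of its exit distribution and its expected total reward. Its *payoff* against a vector $v$ of exit values is
$$\langle z,v\rangle=r+p\cdot v .$$
Let $Z_e$ be the set of outcomes at $e$. The value that Recursive Q-learning seeks to learn at $e$ is $\sup_{z\in Z_e}\langle z,v\rangle$.

Under a labeled strategy, the law of an invocation, given everything before it, depends only on its entry and label. An $m$-label strategy therefore has at most $m$ outcomes per entry.

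**Lemma 2 (Thinning; after [6, 7]).** Let $R>0$ and $0<\tau\le1$. Let $Z$ be a nonempty set of outcomes on at most $k$ exits, all with $|r|\le R$. There is a subset $Z'\subseteq Z$ of size $O_k(\tau^{-d/2})$ such that every $z\in Z$ has a convex combination $\hat z$ of elements of $Z'$ with
$$|\langle z,v\rangle-\langle\hat z,v\rangle|\le\tau\max\{R,\|v\|_\infty\}\qquad\text{for all }v .$$

## 3 Worst-Case Bounds for Multi-Exit RMDPs

For an integer $N\ge1$ and $R>0$, let $\mathcal M(k,N,R)$ be the class of proper $k$-exit RMDPs such that

- every strategy makes at most $N$ expected calls from $s_0$, and
- $|\mathrm{ETotal}_\sigma(s)|\le R$ for all strategies and states.

**Theorem 1 (Square-Root Law).** There are constants $c_k,C_k>0$ such that, for $0<\varepsilon\le R/N^2$,
$$c_k\Big(\frac{NR}{\varepsilon}\Big)^{(k-1)/2}\le\sup_{M\in\mathcal M(k,N,R)}L(M,\varepsilon)\le C_k\Big(\frac{NR}{\varepsilon}\Big)^{(k-1)/2}.$$
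The upper bound holds for all $0<\varepsilon\le NR$. The lower bound holds already for acyclic call graphs.

Thus $\frac{k-1}{2}\log_2(NR/\varepsilon)\pm O_k(1)$ bits per call are necessary and sufficient.

In the upper bound, a label names an outcome that the callee should deliver. The caller draws the label at random, so that the mean outcome is almost the one it wants. In the lower bound, new information arrives at each of $N$ nested calls, and the squared errors of the successive summaries add up.

Without the bound $R$, the same construction gives $L(M,\varepsilon)=O_k\big((K^3r_{\max}/\varepsilon)^{d/2}\big)$ for every proper RMDP and $\varepsilon\le r_{\max}$ (Appendix B).

Theorem 1 also covers step-wise discounting. The exit-lane reduction of [10] adds one exit and allows $N=\lceil 1/(1-\lambda)\rceil$ and $R=r_{\max}/(1-\lambda)$. For unit rewards, this gives $O_k\big(((1-\lambda)^2\varepsilon)^{-k/2}\big)$ labels per entry, the square root of the grid bound of [11].

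**Rounding.** A better analysis of the grid cannot close this gap. Consider the agent that knows the exact values, rounds the normalized exit values to the nearest multiple of $\delta$ at each call, and acts greedily.

**Proposition 1.** On some RMDP in $\mathcal M(2,N,R)$, the rounding agent has loss $\min\{N\delta/6,R/2\}$.

*Proof.* Put $w=\min\{\delta/3,R/N\}$. Take a chain of $N+1$ components, each but the last calling the next. Return port $0$ leads to exit $0$ with reward $0$, and return port $1$ leads to exit $1$ with reward $w$. The last component offers exit $0$ with reward $0$ and exit $1$ with reward $-Nw/2$. Every call rounds $(0,w)$ to $(0,0)$. The agent therefore takes exit $0$ and earns $0$, whereas exit $1$ earns $Nw/2$. ∎

To guarantee a loss of at most $\varepsilon<R/2$, the mesh must be at most $6\varepsilon/N$. Such a grid has $\Omega_k\big((NR/\varepsilon)^{k-1}\big)$ points in $[0,R]^{k-1}$.

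## 4 Label Growth for a Fixed Proper RMDP

The hard instances of Theorem 1 depend on $\varepsilon$. We now fix the environment and let $\varepsilon$ tend to $0$.

Let $\nu_n$ be the number of stacks of depth $n$ that begin in the component of $q_0$. Let $\mu_n$ be the supremum, over strategies from $s_0$, of the expected number of invocations of depth $n$. For $\beta>1$ and $0<\gamma<1$, we say that $M$ has *type* $(\beta,\gamma)$ if
$$\limsup_n\nu_n^{1/n}\le\beta\qquad\text{and}\qquad\limsup_n\mu_n^{1/n}\le\gamma .$$
Every proper RMDP has a type. By Lemma 1, we may take $\gamma=1-1/K$ and any $\beta>1$ that bounds the number of boxes. Define
$$\alpha_k(\beta,\gamma)=\Big(\frac2{k-1}+\frac{\log(1/\gamma)}{\log\beta}\Big)^{-1}.$$

**Theorem 2 (Upper Bound for a Fixed RMDP).** If a proper $k$-exit RMDP $M$ has type $(\beta,\gamma)$, then $L_{\rm reg}(M,\varepsilon)\le\varepsilon^{-\alpha_k(\beta,\gamma)-o(1)}$ as $\varepsilon\to0$.

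The strategy passes shallow stacks verbatim, because there are few of them. It serves deep calls from a coarse library, because they are rare. The next theorem shows that this combination is optimal, even among strategies with randomization and unbounded local memory.

**Theorem 3 (Three or More Exits).** Let $k\ge3$, let $B\ge2$ be an integer, and let $\gamma$ be rational with $(2B-1)/B^2\le\gamma<1$. There is a proper $k$-exit RMDP $M$ of type $(B,\gamma)$ with $L(M,\varepsilon)=\Omega\big(\varepsilon^{-\alpha_k(B,\gamma)}\big)$.

**Theorem 4 (Two Exits).** For every integer $B\ge2$, there is a proper $2$-exit RMDP $M$ with $L(M,\varepsilon)=\Omega\big(\varepsilon^{-\log B/(2\log(2B+2))}\big)$.

In both constructions, all probabilities and rewards are rational, and each invocation makes at most one direct call. Letting $\gamma\to1$ in Theorem 3 and $B\to\infty$ in Theorem 4, and combining with Theorem 2, gives the following.

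**Corollary 1.** For every $k\ge2$, the supremum of
$$\limsup_{\varepsilon\to0}\frac{\log L(M,\varepsilon)}{\log(1/\varepsilon)}$$
over proper $k$-exit RMDPs is $(k-1)/2$, and no such RMDP attains it. The same holds for $L_{\rm reg}$.

## 5 Matching Environments

Both environments first write a random vector onto the stack and then test how well the agent knows it. Each component has one entry, and unspecified rewards are $0$. In the writer and the tests, exit $0$ always has value $0$, so we record exit values as $v=(v_1,\dots,v_d)$.

### 5.1 Writing on the stack

The initial component $W$ has $k$ exits and offers no choices. With probability $1-\gamma$, it calls a test component and then leaves by the exit with the number that the test returned. For each $j\in\{0,\dots,B-1\}$, with probability $\gamma/B$, it instead calls itself through a box $w_j$. The return ports of $w_j$ behave as follows.

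- Port $0$ leads to exit $0$.
- Port $1$ gives reward $j/B$. It leads to exit $d$ with probability $1/B$ and to exit $0$ otherwise.
- Port $i$, for $2\le i\le d$, leads to exit $i-1$.

A call through $w_j$ thus transforms the exit values by
$$(v_1,\dots,v_d)\mapsto\big((v_d+j)/B,\ v_1,\dots,v_{d-1}\big).$$
They start at $0$ and remain in $[0,1]^d$. Any $d$ consecutive calls prepend one random base-$B$ digit to each coordinate.

The test is reached after exactly $n$ self-calls with probability $(1-\gamma)\gamma^n$. If $d$ divides $n$, its exit values are then uniform on the grid
$$\Gamma_n=\{0,B^{-n/d},\dots,1-B^{-n/d}\}^d,\qquad|\Gamma_n|=B^n .$$

### 5.2 An exact parabola with three exits

Three exits suffice to realize the continuum of efforts in Example 1 with finitely many actions. The idea is to compare two uniform random numbers with a number $t$ whose digits the agent announces, one per call. The resulting recursion is de Casteljau's subdivision of a quadratic curve [9], read probabilistically.

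The component $P$ has exits $0,1,2$. At its entry, the agent picks a digit $j\in\{0,\dots,B-1\}$. Let $D_1,D_2$ be independent uniform digits.

- If neither equals $j$, then $P$ takes exit $\#\{l:D_l<j\}$.
- Otherwise, which has probability $(2B-1)/B^2$, it calls itself through a box $b_j$.

The transition from return port $i$ of $b_j$ has the following distribution. Draw $(D_1,D_2)$ afresh, conditioned on at least one digit being $j$. Draw bits $(X_1,X_2)$ uniformly subject to $X_1+X_2=i$. Then take exit
$$\#\{l:\ D_l<j,\ \text{ or }\ D_l=j\text{ and }X_l=1\}.$$

**Lemma 3.** Announcing the digits $j_1,j_2,\dots$ in $P$ yields the exit distribution $\mathrm{Bin}(2,t)$, where $t=\sum_nj_nB^{-n}$. Every strategy yields a mixture of these distributions.

The test $T$ has $k$ exits. It draws $i\in\{1,\dots,d\}$ uniformly and calls $P$ through its $i$-th box. From return port $0$, it takes exit $0$. From port $1$, it takes exit $0$ or exit $i$ with equal probability. From port $2$, it takes exit $i$ with reward $-1/2$.

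If $P$ returns $\mathrm{Bin}(2,t)$, then exit $i$ has probability $t(1-t)+t^2=t$, and the expected reward is $-t^2/2$. The RMDP for Theorem 3 consists of $W$, $T$, and $P$.

### 5.3 Dense thresholds with two exits

With two exits, we replace the parabola by a dense family of threshold decisions. A call cannot magnify changes in the exit value, so we generate the thresholds with overlapping contractions.

The test $T'$ draws $j\in\{0,\dots,B\}$ uniformly and then does one of the following, each with probability $1/2$.

- It lets the agent choose between exit $0$ with reward $0$ and exit $1$ with reward $-j$.
- It calls itself through its $j$-th box. Return port $0$ leads to exit $0$. Return port $1$ gives reward $j/(B+1)$, and leads to exit $1$ with probability $B/(B+1)$ and to exit $0$ otherwise.

Such a call maps the exit value $v$ to $\varphi_j(v)=(Bv+j)/(B+1)$. The RMDP for Theorem 4 consists of $T'$ and of $W$ with $d=1$ and $\gamma=1/2$.

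## 6 Conclusion

Exit values summarize the stack exactly, but a uniform grid of them spends about twice as many bits per call as necessary. In the worst case, each additional exit costs half a bit per call for every bit of accuracy. A fixed proper environment is always cheaper, by an amount controlled by how fast its stacks multiply and how fast deep calls become rare.

These results concern the size of near-optimal strategies. We have not given a model-free rule that learns the labels. The best exponent for a given type $(\beta,\gamma)$ also remains open outside the range of Theorem 3, in particular for two exits.

## A Proofs from Section 2

**Proof of Lemma 1.** Suppose that $K=\infty$. There are finitely many vertices, so some state of depth $0$ has strategies $\sigma_1,\sigma_2,\dots$ with expected times at least $2^i$. Following $\sigma_i$ with probability $2^{-i}$ violates properness.

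After any history, the current invocation ends within $K$ expected steps, including its return step. A state of depth $n$ has $n+1$ invocations to finish. This gives the bound on values.

Now fix a strategy from $s_0$. Let $t_n$ be its expected number of steps from states of depth at least $n$, and let $i_n$ be its expected number of invocations of depth $n$. Then $t_n\le Ki_n$. Each invocation takes at least one step at its own depth, so $t_n-t_{n+1}\ge i_n\ge t_n/K$. The claim follows from $t_0\le K$. ∎

**Proof of Lemma 2.** We use the projection argument of [6, 7]. Identify $(p,r)$ with $(p_1,\dots,p_d,r/R)\in[-1,1]^k$, padding with zeros if there are fewer exits. A difference of payoffs is the inner product of the difference of these points with $(v_1-v_0,\dots,v_d-v_0,R)$. This vector has norm at most $2\sqrt k\max\{R,\|v\|_\infty\}$. It therefore suffices to find $\hat z$ within Euclidean distance $\eta=\tau/(2\sqrt k)$ of $z$.

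Let $C$ be the closed convex hull of $Z$, and let $\pi$ be the nearest-point map onto $C$. Let $Y$ be a $\sqrt\eta$-net of the sphere of radius $\sqrt k+1$ about the origin, with $|Y|=O_k(\eta^{-d/2})$.

Given a unit vector $u$, let $x$ maximize $u\cdot x$ over $C$. Some point $y=x+tu$ with $t\ge1$ lies on the sphere. Choose $y'\in Y$ with $|y-y'|\le\sqrt\eta$, and put $x'=\pi(y')$. Since $(y'-x')\cdot(x-x')\le0$, we have
$$0\le u\cdot(x-x')\le(y-x)\cdot(x-x')\le(y-y')\cdot(x-x')-|x-x'|^2\le\eta/4 .$$
As $u$ was arbitrary, every point of $C$ lies within $\eta/4$ of the convex hull of $\pi(Y)$. By Carathéodory's theorem, each point of $\pi(Y)$ lies within $\eta/2$ of a convex combination of $k+1$ points of $Z$. Let $Z'$ consist of all these points. ∎

## B Proof of Theorem 1

### B.1 Upper bound

A *plan* for an entry $e$ specifies two things in the component of $e$:

- a distribution over actions at each ordinary vertex;
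- an outcome $z(c)\in Z_{e'}$ at each call port $c=(b,e')$.

To *serve a call at $c$ exactly* is to run a fresh copy of a fixed strategy with outcome $z(c)$. The outcome of the plan is the one obtained by playing its distributions and serving all its calls exactly.

**Lemma 4.** Every $z\in Z_e$ is the outcome of a plan.

*Proof.* We use occupation measures, as in [2]. Let $\sigma$ have outcome $z$. Let $n(q)$ be its expected number of visits to $(\emptyset,q)$, and let $n(q,a)$ count those at which it plays $a$. The plan plays $a$ at $q$ with probability $n(q,a)/n(q)$.

Each history ending at a call port $(\emptyset,c)$ determines a strategy for the callee. Let $z(c)$ be the average of their outcomes, weighting each history by its probability divided by $n(c)$. A countable mixture of strategies is a strategy, so $z(c)$ is an outcome. Where $n(q)=0$, choose arbitrarily.

Let $A$ be the substochastic matrix that the plan induces on the vertices, with each call port $c$ leading to its return ports according to $z(c)$. By construction, $n=\mathbf 1_e+nA$. Properness gives $A^t\to0$, so this system has a unique solution. Hence the plan has the same visit counts as $\sigma$. The exit distributions therefore agree, as do the expected rewards collected at each ordinary vertex and in the calls at each port. ∎

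**The strategy.** Put $\tau=\varepsilon/(2NR)$. Apply Lemma 2 to each $Z_e$, and choose a plan for each element of $Z'_e$. At $q_0$, add one more plan, whose reward is at least $\mathrm{ETotal}(s_0)-\varepsilon/2$. Labels index the plans at each entry, and the run starts with the added plan.

An invocation follows the plan named by its entry and label. At a call port $c$, it draws the callee's label according to the coefficients of the convex combination $\hat z(c)$ from Lemma 2. This defines a strategy $\sigma_\infty$ with $O_k(\tau^{-d/2})$ labels.

**Its loss.** Number the calls in the order in which they are made. Let $\sigma_t$ treat the first $t$ calls as $\sigma_\infty$ does, and serve exactly every later call made by a labeled invocation. Write $g_t$ for the value of $\sigma_t$ at $s_0$. Then $g_0\ge\mathrm{ETotal}(s_0)-\varepsilon/2$.

The strategies $\sigma_{t-1}$, $\sigma_t$, and $\sigma_\infty$ agree until the $t$-th call. Let $P_t$ be the probability that this call occurs, so that $\sum_tP_t\le N$. Condition on a history, including labels, that reaches the $t$-th call at a port $c$.

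- Under $\sigma_{t-1}$, the call has outcome $z(c)$.
- Under $\sigma_t$, the callee receives a random plan and serves its own calls exactly. The mean outcome is $\hat z(c)$.

After the return, both strategies continue the pending plans and serve all calls exactly. They therefore have the same vector $v$ of continuation values, and $\|v\|_\infty\le R$. Lemma 2 gives $|g_t-g_{t-1}|\le\tau RP_t$.

Finally, $|g_\infty-g_t|\le2RP_{t+1}\to0$. Hence $|g_\infty-g_0|\le\tau RN=\varepsilon/2$, and $\sigma_\infty$ is $\varepsilon$-optimal.

**General proper RMDPs.** Apply Lemma 2 with $R_0$ instead. By Lemma 1, a call to depth $n$ has $\|v\|_\infty\le nR_0$. The argument is unchanged if we replace $R$ by $R_0$ and $P_t$ by the expected depth of the $t$-th callee, counted as $0$ if there is no such call. These expected depths sum to at most $\sum_{n\ge1}K(1-1/K)^n\le K^2$. So $\tau=\varepsilon/(2K^3r_{\max})$ suffices.

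### B.2 Lower bound

By scaling rewards, we may assume $R=2$, so that $\varepsilon\le2/N^2$. Put
$$\rho=5\sqrt{d\varepsilon/N}\le8\sqrt d/N .$$
Choose $0<h\le\rho$ such that $1/(Nh)$ is an integer. Let
$$G_1=\{0,h,\dots,1-h\}^d,\qquad G_n=\{0,h,\dots,1/N-h\}^d\quad(2\le n\le N).$$

**The RMDP.** There are components $M_1,\dots,M_{N+1}$, each with exits $0,\dots,d$, and the run starts in $M_1$. For $n\le N$, the component $M_n$ has one box for each element of $G_n$, all mapped to $M_{n+1}$. It draws $\xi_n\in G_n$ uniformly and enters the corresponding box. Return port $j$ leads to exit $j$. Its reward is the $j$-th coordinate of $\xi_n$, or $0$ if $j=0$.

In $M_{N+1}$, the agent picks $a\in\{0,h,\dots,2\}^d$ and receives $-|a|^2/(4d)$. It reaches exit $j\ge1$ with probability $a_j/(2d)$, and exit $0$ otherwise.

Every run from $s_0$ makes $N$ calls, and the total reward from any state lies in $[-1,2]$. So the RMDP belongs to $\mathcal M(k,N,2)$.

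Put $S_n=\xi_1+\dots+\xi_n$. Given $S_N$ and $a$, the expected total reward is
$$\frac{a\cdot S_N}{2d}-\frac{|a|^2}{4d}=\frac{|S_N|^2-|a-S_N|^2}{4d}.$$
Since $a=S_N$ is an available action, the loss of a strategy is $\mathbb E|a-S_N|^2/(4d)$.

**Errors accumulate.** Fix an $\varepsilon$-optimal $m$-label strategy, and let $\ell_n$ be the label of $M_{n+1}$. Define
$$Y_n=\mathbb E[S_n\mid\ell_n],\qquad D_n=\mathbb E|S_n-Y_n|^2,\qquad U_n=Y_{n-1}+\xi_n ,$$
with $S_0=Y_0=0$. Given $\ell_N$, the action $a$ is independent of $S_N$. Hence $D_N\le\mathbb E|a-S_N|^2\le4d\varepsilon$.

Given $\ell_{n-1}$, the pair $(\xi_n,\ell_n)$ is independent of $S_{n-1}$. The two terms in
$$S_n-Y_n=(S_{n-1}-Y_{n-1})+(U_n-Y_n)$$
are therefore orthogonal, and
$$D_n=D_{n-1}+\mathbb E|U_n-Y_n|^2. \tag{1}$$
This identity is known as distortion accumulation [15]. In particular, $D_{n-1}\le D_N\le8d/N^2$. By Markov's inequality, the event
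$$F_n=\{|S_{n-1}-Y_{n-1}|\le4\sqrt d/N\}$$
has probability at least $1/2$.

**Each error is large.** We claim that, for every $y\in\mathbb R^d$ and $1\le n\le N$,
$$\Pr\big[F_n\text{ and }|U_n-y|\le\rho\big]\le(117\sqrt d\,\rho)^d. \tag{2}$$
For $x\ge h$, a ball of radius $x$ contains at most $(3x/h)^d$ points of $h\mathbb Z^d$. This proves (2) for $n=1$, where $U_1=\xi_1$.

For $n\ge2$, the event in (2) implies
$$|S_{n-1}-y|\le|S_{n-1}-Y_{n-1}|+|\xi_n|+\rho\le13\sqrt d/N .$$
Since $S_{n-1}$ is the sum of $\xi_1$ and an independent vector, it lies this close to $y$ with probability at most $(39\sqrt d/N)^d$. Given $S_{n-1}$ and $Y_{n-1}$, the vector $\xi_n$ is still uniform on $G_n$. So $|U_n-y|\le\rho$ has conditional probability at most $(3\rho N)^d$. Multiplying gives (2).

The variable $Y_n$ takes at most $m$ values. Suppose that $m(117\sqrt d\,\rho)^d\le1/4$. Then (2) and a union bound give $\Pr[|U_n-Y_n|>\rho]\ge1/4$ for every $n$. By (1),
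$$D_N\ge N\rho^2/4=25d\varepsilon/4>4d\varepsilon ,$$
a contradiction. Therefore $m>\frac14(585d)^{-d}(N/\varepsilon)^{d/2}$. ∎

## C Proof of Theorem 2

We use two facts about a finite MDP in which all strategies terminate. First, some deterministic positional strategy is optimal from every state [4]. Second, let $u$ vanish at terminal states, let $\pi$ be deterministic and positional, and define the *deficit*
$$\Delta(s)=u(s)-r(s,\pi(s))-\sum_{s'}p(s'\mid s,\pi(s))\,u(s').$$
By telescoping, the value of $\pi$ at $s_0$ equals $u(s_0)$ minus the expected sum of the deficits along the run.

**Libraries.** Fix integers $1\le n_0<n_1$ and $0<\tau\le1$. Working bottom-up, as in [13], we define finite sets $\Lambda_n(e)$ of *routines* for each entry $e$ and each $n_0\le n\le n_1$.

Let $\Lambda_{n_1}(e)$ consist of one fixed stackless strategy. For $n<n_1$, a *candidate of level $n$* for $e$ selects an action at each ordinary vertex of the component of $e$, and a routine in $\Lambda_{n+1}(e')$ at each call port $(b,e')$. Apply Lemma 2, with bound $R_0$, to the outcomes of these candidates. Let $\Lambda_n(e)$ contain one candidate for each retained outcome.

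Let $H_n$ be the finite MDP on the states of depth less than $n$ that are rooted in the component of $q_0$. It agrees with $M$, except at call ports $(b,e)$ of depth $n-1$. There, the actions are the routines in $\Lambda_n(e)$, and a routine with outcome $(p,r)$ earns $r$ and leads to the return ports according to $p$. Strategies of $H_n$ give strategies of $M$, so all of them terminate. Let $g_n$ be the optimal value of $H_n$ at $s_0$.

**The last level.** In $H_{n_1}$, take $u=\mathrm{ETotal}$, and let $\pi$ be greedy for $u$ at ordinary vertices. Conditioning on the first step shows that $u$ satisfies the Bellman equations of $M$. So deficits occur only at call ports of depth $n_1-1$, and by Lemma 1 each is at most $3n_1R_0$. Hence
$$g_{n_1}\ge\mathrm{ETotal}(s_0)-3n_1R_0\,\mu_{n_1}. \tag{3}$$

**The other levels.** Let $n_0\le n<n_1$, and let $\pi$ be an optimal positional strategy of $H_{n+1}$, with value function $u$. Consider a state $s=(\kappa,(b,e))$ at a call port of depth $n-1$. The choices of $\pi$ at the stack $\kappa b$ form a candidate of level $n$. If $z$ is its outcome, then $u(s)=\langle z,v\rangle$, where $v_x=u(\kappa,(b,x))$ and $\|v\|_\infty\le nR_0$.

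By Lemma 2, some convex combination of routines in $\Lambda_n(e)$ has payoff at least $u(s)-\tau nR_0$ against $v$. So does some single routine. In $H_n$, choose such a routine at each of these states $s$, and follow $\pi$ elsewhere. All other deficits with respect to $u$ vanish, so
$$g_n\ge g_{n+1}-\tau nR_0\,\mu_n. \tag{4}$$

**Counting labels.** An optimal positional strategy of $H_{n_0}$ is a regular strategy of $M$. Its labels are the routines and the stacks of depth less than $n_0$.

Fix $\beta'>\beta$ and $\gamma<\gamma'<1$. By (3), (4), and the definition of type, there is a constant $C$, independent of $n_0$, $n_1$, and $\tau$, such that
$$\text{loss}\le C\big(\gamma'^{\,n_1}+\tau\gamma'^{\,n_0}\big),\qquad\text{number of labels}\le C\big(\beta'^{\,n_0}+n_1\tau^{-d/2}\big).$$

Let $n_0\ge1$ be least with $C(\gamma'\beta'^{-2/d})^{n_0}\le\varepsilon/2$, and put $\tau=\beta'^{-2n_0/d}$. Let $n_1>n_0$ be least with $C\gamma'^{\,n_1}\le\varepsilon/2$. The strategy is then $\varepsilon$-optimal, and its number of labels is
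$$O\big(n_1\beta'^{\,n_0}\big)=O\big(\varepsilon^{-\alpha_k(\beta',\gamma')}\log(1/\varepsilon)\big).$$
Letting $\beta'\to\beta$ and $\gamma'\to\gamma$ completes the proof. ∎

## D Proofs of Theorems 3 and 4

In both RMDPs, each invocation makes at most one direct call and takes a bounded number of steps of its own. The probability of a self-call is bounded away from $1$, and the call graph has no other cycles. Hence both RMDPs are proper.

The writer calls the test exactly once, and no choices are made outside that invocation. Let $v$ be its random vector of exit values, and let $f(v)$ be the best payoff of the test against $v$. An unrestricted strategy sees the stack and has optimal value $\mathbb Ef(v)$. An $m$-label strategy has at most $m$ outcomes $z_1,\dots,z_m$ at the entry of the test. By Section 5.1, for every multiple $n$ of $d$, its loss is at least
$$(1-\gamma)\gamma^n\cdot\frac1{B^n}\sum_{v\in\Gamma_n}\ \min_{\ell}\big(f(v)-\langle z_\ell,v\rangle\big). \tag{5}$$

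**Proof of Lemma 3.** Suppose that the agent picks $j$ and the recursive call returns $\mathrm{Bin}(2,t')$. Then $X_1,X_2$ are independent Bernoulli variables with mean $t'$. Taking the two branches of $P$ together, $D_1,D_2$ are independent uniform digits. Each index $l$ is therefore counted independently with probability $(j+t')/B$, and the exit distribution is $\mathrm{Bin}(2,(j+t')/B)$.

Thus the claimed distributions satisfy the same recursion as the true ones. This recursion contracts total variation distance by the call probability $(2B-1)/B^2<1$, so the two coincide.

The agent makes choices only on the way down. There it observes nothing but its own choices and the fact that another call was made, and the call probability does not depend on the digit. It can therefore draw its whole digit sequence in advance. This proves the second claim. ∎

**Proof of Theorem 3.** A stack consists of self-calls of $W$, at most two linking boxes, and self-calls of $P$. So $\nu_n=O(nB^n)$. Since $(2B-1)/B^2\le\gamma$, we also have $\mu_n=O(n\gamma^n)$. The RMDP thus has type $(B,\gamma)$.

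By Lemma 3, a strategy for $T$ determines a random number $t_i\in[0,1]$ for each box $i$. Put $\bar t=(\mathbb Et_1,\dots,\mathbb Et_d)$. By Jensen's inequality, its payoff against $v$ is
$$\frac1d\sum_{i=1}^d\mathbb E\Big[t_iv_i-\frac{t_i^2}2\Big]\le\frac{|v|^2-|v-\bar t|^2}{2d}.$$
For $v\in[0,1]^d$, the choice $t_i=v_i$ attains $f(v)=|v|^2/(2d)$. Hence each label $\ell$ has a point $\bar t_\ell$ with
$$f(v)-\langle z_\ell,v\rangle\ge\frac{|v-\bar t_\ell|^2}{2d}\qquad\text{for all }v\in[0,1]^d.$$

Let $n$ be the least multiple of $d$ with $B^n\ge2m$, so that $B^n<2mB^d$. Each $\bar t_\ell$ is at distance less than $B^{-n/d}/2$ from at most one point of $\Gamma_n$. So at least half of the points of $\Gamma_n$ are at distance at least $B^{-n/d}/2$ from every $\bar t_\ell$. By (5), the loss is at least
$$\frac{1-\gamma}{16d}\,\gamma^nB^{-2n/d}=\frac{1-\gamma}{16d}\,(B^n)^{-1/\alpha}\ge\frac{1-\gamma}{16d}\,(2mB^d)^{-1/\alpha},$$
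where $\alpha=\alpha_k(B,\gamma)$. A loss of at most $\varepsilon$ therefore requires $m=\Omega(\varepsilon^{-\alpha})$. ∎

**Proof of Theorem 4.** For a word $w\in\{0,\dots,B\}^n$, let $\varphi_w$ apply the maps $\varphi_j$ in the order given by $w$. The agent makes a single decision in $T'$, so
$$f(v)=\sum_{n\ge0}\ \sum_{|w|=n}\ \sum_{j=0}^{B}(2B+2)^{-n-1}\max\{0,\varphi_w(v)-j\}. \tag{6}$$
Every term is convex in $v$.

We claim that each $x\in B^{-n}\mathbb Z\cap[0,B]$ is sent into $\{0,\dots,B\}$ by some word of length $n$. The digits are chosen by a congruence, as in rational-base numeration [1].

The claim is trivial for $n=0$. For $n\ge1$, write $x=y/B^n$. Since $B$ and $B+1$ are coprime, some $j\in\{0,\dots,B\}$ makes $y+jB^{n-1}$ divisible by $B+1$. Then
$$\varphi_j(x)=\frac{y+jB^{n-1}}{(B+1)B^{n-1}}\in B^{-(n-1)}\mathbb Z .$$
Since $\varphi_j$ maps $[0,B]$ into itself, the claim follows by induction.

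For each $x\in\Gamma_n$, some term of (6) therefore has its corner at $x$. There its slope increases by $(2B+2)^{-n-1}(B/(B+1))^n$. With $h=B^{-n}$, this gives
$$f(x-h)-2f(x)+f(x+h)\ge\Delta_n:=(2B+2)^{-n-1}(B+1)^{-n}.$$

For any outcome $z$, the gap $g(v)=f(v)-\langle z,v\rangle$ is convex and nonnegative, and it has the same second differences as $f$. The set where $g<\Delta_n/2$ is an interval. It cannot contain three consecutive points of $\Gamma_n$, because the second difference at the middle one would then be less than $\Delta_n$. So each label has gap below $\Delta_n/2$ at no more than two points of $\Gamma_n$.

Let $n$ be least with $B^n\ge4m$, so that $B^n<4mB$. At least half of the points of $\Gamma_n$ then have gap at least $\Delta_n/2$ for every label. By (5) with $\gamma=1/2$, the loss is at least
$$2^{-n-1}\,\frac{\Delta_n}{4}=\frac{(2B+2)^{-2n}}{16(B+1)}\ge\frac{(4mB)^{-2\log(2B+2)/\log B}}{16(B+1)} .$$
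A loss of at most $\varepsilon$ therefore requires $m=\Omega\big(\varepsilon^{-\log B/(2\log(2B+2))}\big)$. ∎
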